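# On the Hardness of Packing a Submodular Knapsack of Unknown Reasonable Capacity without Discarding

Claude

*Autonomous unpublished manuscript*

Suppose that weighted items have to be put in a fixed order, called a universal policy, before the capacity of a knapsack is known. The capacity is *reasonable*, that is, at least the largest item weight. Packing ends at the first item that does not fit, and the packed set is evaluated by a monotone submodular function. Münch, Raach and de Vries compute a policy that secures $0.357$ of the optimum at every reasonable capacity. For modular functions, the best possible factor is $\frac12$, and it is attained in polynomial time.

Our main result is that, unless $P=NP$, no polynomial-time algorithm attains the factor $0.485$ in this model, even for coverage functions. We complement this with an algorithm that attains $\gamma-\varepsilon$ in polynomial time for each fixed $\varepsilon>0$, where $\gamma=0.4569\ldots$. This guarantee also holds against a relaxed optimum that respects the capacity only in expectation. Against that benchmark, $\gamma$ is the exact polynomial-time threshold, unless $P=NP$.

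Under the same assumption, we show that policies computed in polynomial time cannot reach the known-capacity factor $1-\frac1e$ without discarding, even if the capacity is at least nine times the largest weight.

Keywords: *Submodular maximization, knapsack, unknown capacity, universal policy, hardness of approximation.*

## 1. Introduction.

Two obstacles limit the value that can be packed into a knapsack of unknown capacity: one order has to serve all capacities, and good sets are hard to find. Taken separately, they give the known barriers $\frac12$ (Disser et al. 2017) and $1-\frac1e$ (Feige 1998). This paper shows that together they create a lower barrier.

**Definition 1.** *An **instance** $(I,f,w)$ consists of a set $I$ of $n$ items, weights $w_i>0$, and a monotone submodular function $f\colon 2^I\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ and $f(\{i\})>0$ for all $i$. We write $w(X)=\sum_{i\in X}w_i$ and $f(Y\mid X)=f(X\cup Y)-f(X)$. A capacity $B$ is **reasonable** if $B\ge\max_i w_i$. By $\mathrm{Opt}^B$ we denote a most valuable set of weight at most $B$.*

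**Definition 2.** *A **universal policy** is a permutation $N$ of $I$. Its value $g^N(B)$ is the value of its longest prefix of weight at most $B$. Its **robustness factor** is the infimum of $g^N(B)/f(\mathrm{Opt}^B)$ over all reasonable $B$.*

This is the model of packing without discarding studied by Münch, Raach and de Vries. They match the greedy algorithm of Wolsey (1982) at every reasonable capacity, which gives the robustness factor $\omega=0.357\ldots$. They also show that this greedy algorithm guarantees no more than $\omega$. We ask how far any efficient algorithm can raise the robustness factor.

We also use a stronger benchmark. For modular $f$, it is the value of the fractional knapsack problem.

**Definition 3.** *The **relaxed optimum** $\mathrm{Rel}(B)$ is the maximum of $\mathbb E[f(X)]$ over all random sets $X\subseteq I$ with $\mathbb E[w(X)]\le B$. The **relaxed robustness factor** of $N$ is the infimum of $g^N(B)/\mathrm{Rel}(B)$ over all reasonable $B$.*

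Since $\mathrm{Rel}(B)\ge f(\mathrm{Opt}^B)$, the relaxed robustness factor is at most the robustness factor.

**Definition 4.** *Let $\tau=1.8414\ldots$ be the positive solution of $e^{-x}=2-x$, and let $\gamma\coloneqq1-1/\tau=0.4569\ldots$.*

### 1.1. Results.

All algorithms in this paper are deterministic, and all packing is without discarding. The following hardness results assume $P\ne NP$ and hold for explicitly given coverage functions.

- No polynomial-time algorithm guarantees the robustness factor $0.485$ (Theorem 1). Thus, the factor $\frac12$ of Navarra and Pinotti (2017) cannot be extended efficiently from modular to submodular functions.
- No polynomial-time algorithm guarantees a constant relaxed robustness factor above $\gamma$ (Theorem 2).
- No polynomial-time algorithm guarantees $0.632<1-\frac1e$ times the optimum at all capacities $B\ge9\max_iw_i$ (Theorem 3).

Conversely, for every fixed $\varepsilon>0$, we attain the relaxed robustness factor $\gamma-\varepsilon$ in polynomial time, for every monotone submodular function given by a value oracle (Theorem 4).

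This determines the threshold for the relaxed robustness factor. For the ordinary robustness factor, it narrows the range from $[0.357,0.5]$ to $[0.4569,0.485]$. We do not determine the threshold within that range.

### 1.2. Further related work.

For modular functions, Disser et al. (2017) attain $\frac12$ with discarding at arbitrary capacities. They also prove that no policy does better, by an argument that uses only reasonable capacities. To our knowledge, no smaller upper bound has been published for the present model.

For submodular functions and arbitrary capacities, Kawase et al. (2019) gave the first constant factors with discarding. Klimm and Knaack (2022) reached $\omega$ with an adaptive policy. For unit weights, Bienkowski et al. (2026) showed that orders better than the greedy order exist if running time is disregarded.

For a known capacity, partial enumeration attains $1-\frac1e$ (Sviridenko 2004). The better of the greedy solution and the best single item attains exactly $0.4294\ldots$ (Baliga et al. 2026), which Theorem 4 exceeds without knowing the capacity.

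| Objective | Benchmark | Attained in polynomial time | Upper bound |
|---|---|---|---|
| modular | $f(\mathrm{Opt}^B)$ | $\frac12$ (Navarra and Pinotti) | $\frac12$ (Disser et al.) |
| submodular, earlier work | $f(\mathrm{Opt}^B)$ | $\omega$ (Münch et al.) | $\frac12$ (Disser et al.) |
| submodular, this work | $f(\mathrm{Opt}^B)$ | $\gamma-\varepsilon$ | $0.485$, if $P\neq NP$ |
| submodular, this work | $\mathrm{Rel}(B)$ | $\gamma-\varepsilon$ | $\gamma$, if $P\neq NP$ |

Table 1: Universal policies without discarding for reasonable capacities.

We use several known ideas. Hardness of coverage at many cardinalities at once was applied to an ordering problem by Feige et al. (2004); we use the formulation of Ezra et al. (2024). The function $\pi_c$ in Section 2 is the greedy guarantee for value minus cost of Jin et al. (2021). Our algorithm uses partial enumeration and Wolsey's greedy estimate. It also moves an item to the front, as do Disser et al., Navarra and Pinotti, and Münch et al.

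### 1.3. Outline.

Section 2 presents the hardness results, and Section 3 the algorithm. Two computational proofs are deferred to the Appendix.

## 2. Limits of universal policies computed in polynomial time.

A *coverage function* assigns to each item a subset of a finite set of points with positive rational values, and $f(X)$ is the total value of the points covered by $X$.

**Theorem 1.** *Unless $P=NP$, no polynomial-time algorithm returns, for every instance with a coverage function, a universal policy with robustness factor at least $0.485$.*

The construction combines very light items, among which a good cover is hidden, with a few items of weight and value $1$. A unit item is not valuable enough to come first. If it comes later, the packed value stays constant while the capacity grows by $1$. The policy must build up a reserve for this interval, and it cannot find sufficiently good light items to do so.

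### 2.1. Hiding covers among light items.

We rely on the following extension of Feige's theorem.

**Proposition 1.** *(Ezra et al. 2024, Proposition 3.2 of the arXiv version) Fix $M>1$ and $0<\xi<1/e$. The input is an integer $k$ and a set system indexed by $A$. Let $\varphi(X)$ be the fraction of points covered by $X\subseteq A$, and suppose that $\varphi(\{i\})=1/k$ for all $i\in A$. It is NP-hard to distinguish the following cases.*

- *Yes: some $X$ with $|X|=k$ has $\varphi(X)=1$.*
- *No: every $X$ with $|X|\le Mk$ has $\varphi(X)\le1-e^{-|X|/k}+\xi$.*

We choose $M$ with $e^{-M}\le\xi$, so that the bound in the no-case holds for all $X$.

**Lemma 1.** *Assume $P\ne NP$. Fix a polynomial-time algorithm that computes universal policies for coverage functions. Fix also $\eta>0$, an integer $\ell\ge1$, and pairs $(z_1,y_1),\dots,(z_r,y_r)$ of positive rationals. Then there is a coverage instance whose items are partitioned into blocks $I_1,\dots,I_r$ and a set $U$, with the following properties.*

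*(a) The set $U$ consists of $\ell$ items of weight $1$, and all other items are lighter. Moreover, $f(X)=f(X\setminus U)+|X\cap U|$ for all $X$, and $f(I\setminus U)\le Y\coloneqq\sum_jy_j$.*

*(b) For all $x_j\in[0,z_j]$, some $X\subseteq I\setminus U$ has $w(X)\le\sum_jx_j$ and $f(X)\ge\sum_jy_jx_j/z_j-\eta$.*

*(c) Every prefix $X$ of the policy returned by the algorithm satisfies*
$$f(X\setminus U)\le\sum_jy_j\left(1-e^{-w(X\cap I_j)/z_j}\right)+\eta .$$

*Proof.* Apply Proposition 1 with $\xi\le\eta/(2Y)$. Inputs with bounded $k$ can be decided by enumeration, so assume $k>\max\{Y/\eta,z_1,\dots,z_r\}$. Let $I_j$ be a copy of $A$ whose items have weight $z_j/k$, and put
$$f(X)=\sum_jy_j\,\varphi(X\cap I_j)+|X\cap U|.$$
This is a coverage function, and (a) holds.

In the yes-case, the $k$ covering sets are disjoint. Taking $\lfloor kx_j/z_j\rfloor$ of them in block $I_j$ gives (b), since rounding loses at most $Y/k$.

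In the no-case, every set satisfies the inequality in (c) with $\eta/2$ in place of $\eta$. If (c) failed for every yes-input, we could distinguish the cases by running the algorithm and evaluating both sides of (c) for each prefix, to constant precision. Hence, some yes-input satisfies (c). □

For $c,z,y>0$, maximizing over $x\in\mathbb R$ shows that
$$y\left(1-e^{-x/z}\right)-cx\le\pi_c(z,y)\coloneqq y-cz\left(1+\ln\frac{y}{cz}\right).$$
In each application of Lemma 1, let $N$ be the returned policy, and let $x$ be the total weight preceding the first item of $U$ in $N$. At capacities below $x+1$, no item of $U$ is packed. Therefore, for every $c>0$,
$$g^N(B)\le\min\Big\{Y,\ cx+\sum_j\pi_c(z_j,y_j)+\eta\Big\}\qquad\text{for all }B<x+1. \tag{1}$$

*Proof of Theorem 1.* Let $c=0.485$. Apply Lemma 1 with $\eta=10^{-5}$, $\ell=3$, and
$$(z_1,y_1)=(0.57,\,1.472),\qquad(z_2,y_2)=(0.43,\,0.59),\qquad(z_3,y_3)=(0.57,\,0.41).$$
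By (b), the first two blocks give $f(\mathrm{Opt}^1)\ge2.062-\eta$.

Note that $z_2+z_3=y_2+y_3=1$. Combining the full first block, a common fraction of the other two blocks, and up to three unit items gives
$$f(\mathrm{Opt}^B)\ge0.902+B-\eta\qquad\text{for }0.57\le B\le4.57. \tag{2}$$

The three logarithms $\ln(y_j/(cz_j))$ exceed $1.6723$, $1.0399$ and $0.3941$, respectively. Hence,
$$\sum_j\pi_c(z_j,y_j)\le2.472-0.27645\,(2.6723+1.3941)-0.20855\cdot2.0399<0.92243 .$$

Case 1: $x=0$. Then $g^N(1)=1<c\,(2.062-\eta)$.

Case 2: $0<x\le3.57$. Let $B$ increase to $x+1$. By (1) and (2), the robustness factor is at most
$$\frac{cx+0.92243+\eta}{x+1.902-\eta}.$$
This is less than $c$, because $1.902\,c=0.92247$.

Case 3: $x>3.57$. At $B=4.57$, we have $g^N(B)\le2.472<c\,(5.472-\eta)$.

In each case, the robustness factor of $N$ is less than $0.485$. □

### 2.2. The relaxed optimum and larger capacities.

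The second and third blocks let the optimum use capacities between the sizes reached by whole unit items. They also help the policy. The relaxed optimum does not need them, which leads to a smaller bound.

**Theorem 2.** *Let $\gamma'>\gamma$. Unless $P=NP$, no polynomial-time algorithm returns, for every instance with a coverage function, a universal policy with relaxed robustness factor at least $\gamma'$.*

*Proof.* Put $q_0=1/(\tau-1)$, so that $\gamma(q_0+1)=1$. Let $z=0.63\ldots$ solve $(q_0+z)e^{-\tau}=\gamma z$, and let $y=q_0+z<2$. Since $1-e^{-\tau}=\tau-1=\gamma\tau$, we obtain
$$\pi_\gamma(z,y)=y(1-e^{-\tau})-\gamma\tau z=q_0(\tau-1)=1 .$$

For small $\eta>0$, choose rationals $z'\in[z,1)$ and $y'\le y$ with $y'-z'\ge q_0-\eta$. Apply Lemma 1 to the single pair $(z',y')$ with $\ell=3$. Since $y'(1-e^{-x/z'})\le y(1-e^{-x/z})$, property (c) gives
$$g^N(B)\le\gamma x+1+\eta=\gamma(q_0+1+x)+\eta\qquad\text{for }B<x+1.$$
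Take the set from (b) for the full block, and add $U$ with probability $(B-z')/3$. This shows that $\mathrm{Rel}(B)\ge q_0+B-2\eta$ for $z'\le B\le z'+3$.

If $x=0$, take $B=1$. If $0<x\le z'+2$, let $B$ increase to $x+1$. In both cases, the relaxed robustness factor is at most $\gamma+O(\eta)$. If $x>z'+2$, the ratio at $B=z'+3$ is at most $y'/(y'+3-\eta)<\gamma$. Choosing $\eta$ small enough proves the claim. □

A related construction applies when the knapsack is much larger than every item.

**Theorem 3.** *Unless $P=NP$, no polynomial-time algorithm returns, for every instance with a coverage function, a universal policy $N$ with $g^N(B)\ge0.632\,f(\mathrm{Opt}^B)$ for all $B\ge9\max_iw_i$.*

The proof is in Appendix A.1.

## 3. Matching the bound of Theorem 2.

**Theorem 4.** *For every $\varepsilon>0$, there is an algorithm that computes, for every instance, a universal policy $N$ with*
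$$g^N(B)\ge(\gamma-\varepsilon)\,\mathrm{Rel}(B)\qquad\text{for every reasonable }B.$$
*It uses $n^{O(1/\varepsilon^2)}$ arithmetic operations and evaluations of $f$.*

Scale the weights so that $\max_iw_i=1$. Fix rationals $c\in[0.45,\gamma]$ and $\varepsilon\in(0,0.1)$. It suffices to attain the factor $c-3\varepsilon$. Put
$$q=\frac{1-c}{c},\qquad\kappa=\frac1{1-c}=1+\frac1q .$$
We will use
$$\frac1c=q+1,\qquad c\kappa=\frac1q,\qquad1.18<q<1.23,\qquad\kappa<2,\qquad1-e^{-\kappa}\ge\frac1q. \tag{3}$$
The last inequality holds because $\kappa\le\tau$ and $e^{-x}\le2-x$ on $[0,\tau]$.

The *density* of an item $i$ at a set $S$ is $f(\{i\}\mid S)/w_i$. To sort items *greedily after $S$* means to append, repeatedly, an item of largest density at the current set, starting from $S$. By submodularity, these densities are non-increasing. If all items of $X\setminus S$ have density at most $d\ge0$ at $S$, then
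$$f(X)\le f(S)+d\,w(X). \tag{4}$$

We first compute a line that bounds the optimum from above. We then construct an initial sequence that builds up enough reserve against this line to wait for any one item. From there on, the greedy order suffices.

### 3.1. A computable linear upper bound.

**Definition 5.** *An item is **small** if its weight is at most $\varepsilon$. A **seed** is a set of non-small items of total weight at most $1+1/\varepsilon$. The **run** of a set $A$ consists of the small items outside $A$, sorted greedily after $A$. Let*
$$\begin{aligned}\mathcal S_0&=\{H\cup T: H\text{ a seed},\ T\text{ a prefix of the run of }H\},\\ \mathcal S&=\{S\cup H\cup T: S\in\mathcal S_0,\ H\text{ a seed},\ T\text{ a prefix of the run of }S\cup H\}.\end{aligned}$$

Seeds and prefixes may be empty. Both families have size $n^{O(1/\varepsilon^2)}$. Let $d(S)$ be the largest density at $S$ of a small item outside $S$, or $0$ if there is none. For a seed $H$, $R\ge0$ and $\rho>0$, define
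$$V(H,R)=\min_{S\in\mathcal S}\big(f(S\cup H)+R\,d(S)\big),\qquad a(\rho)=\max_{H,R}\big(V(H,R)-\rho\,(w(H)+R)\big).$$
We call $H$ *optimal for $\rho$* if the maximum is attained at $(H,R)$ for some $R$.

The function $V(H,\cdot)$ is concave, piecewise linear and eventually constant. Hence, only $R=0$ and its breakpoints need to be considered. Thus, $a(\cdot)$ is the maximum of polynomially many computable, non-increasing affine functions. It is nonnegative, since $V(\emptyset,0)=0$.

**Lemma 2.** *Let $(H,R)$ attain $a=a(\rho)$. Then:*

*(i) $f(X)\le a+(\rho+\varepsilon a)\,w(X)$ for all $X\subseteq I$.*

*(ii) $f(A)\ge\rho\,w(A)$ for all $A\subseteq H$, and $f(H)\le a+\rho\,w(H)$.*

*(iii) $f(S)+R\,d(S)\ge a+\rho\,(w(H)+R)$ for all $S\in\mathcal S$ with $H\subseteq S$.*

*Proof.* (i) If $w(X)\le1+1/\varepsilon$, the non-small items of $X$ form a seed $H_X$. By submodularity, as in (4),
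$$f(X)\le V\big(H_X,w(X\setminus H_X)\big)\le a+\rho\,w(X).$$
An arbitrary $X$ splits into at most $1+\varepsilon w(X)$ such sets: close each part as soon as its weight reaches $1/\varepsilon$. Subadditivity gives (i).

(ii) For $i\in H$, submodularity gives $V(H\setminus\{i\},R)\ge V(H,R)-f(\{i\}\mid H\setminus\{i\})$. Optimality therefore implies $f(\{i\}\mid H\setminus\{i\})\ge\rho w_i$. Summing over $i\in A$ and using submodularity yields the first claim. The second follows from $V(H,0)=f(H)$.

(iii) This follows from the definition of $V$. □

**Lemma 3.** *One can compute $\rho>0$ with $a(\rho)\le q\rho$, together with a seed $L$ that is optimal for $\rho$ and has $w(L)\le1$. If $a(\rho)<q\rho$, one also obtains a seed $H$ that is optimal for $\rho$ and has $w(H)>1$.*

*Proof.* The function $a(\rho)-q\rho$ is continuous and strictly decreasing. It is positive near $0$ and tends to $-\infty$. Let $\rho_0$ be its root.

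Each seed is optimal on a closed subset of $[\rho_0,\infty)$. By Lemma 2(ii), only the empty seed is optimal for large $\rho$. Take the least $\rho\ge\rho_0$ for which a seed of weight at most $1$ is optimal. If $\rho>\rho_0$, some heavier seed is optimal at points approaching $\rho$ from below, and hence at $\rho$. All of this can be read off the affine functions defining $a(\cdot)$. □

Divide $f$ by this $\rho$. From now on, $\rho=1$ and $0\le a\le q$, where $a=a(1)$. Lemma 2(i) gives
$$\mathrm{Rel}(B)\le(1+2\varepsilon)(a+B). \tag{5}$$

### 3.2. Reducing the problem to an opening.

**Definition 6.** *The **reserve** of a set $X$ is $\sigma(X)=f(X)/c-w(X)-a$. In a sequence of distinct items, an item $i$ with set of predecessors $X$ is **safe** if*
$$w(X)+w_i\le1\qquad\text{or}\qquad\sigma(X)\ge w_i-3\varepsilon .$$
*A sequence $Q$ is an **opening** if all its items are safe and $\sigma(Q)\ge1-3\varepsilon$.*

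**Lemma 4.** *Let $N$ consist of an opening $Q$, followed by the remaining items sorted greedily after $Q$. Then $N$ has relaxed robustness factor at least $c-3\varepsilon$.*

*Proof.* Put $t=w(Q)$ and $c'=c(1-3\varepsilon)/(1+2\varepsilon)$, so that $c-3\varepsilon\le c'<\frac12$.

For $1\le B\le t+1$, we have $g^N(B)\ge c\,(a+B-3\varepsilon)$. If $B<t$, this holds because the first item that does not fit is safe. Otherwise, it follows from $\sigma(Q)\ge1-3\varepsilon$. By (5), $g^N(B)\ge c'\,\mathrm{Rel}(B)$.

Now let $B>t+1$ and $F=\mathrm{Rel}(B)$. By (5),
$$f(Q)\ge c\,(1-3\varepsilon)(a+t+1)\ge c'F\,\frac{t+1}{B}.$$
Suppose that $g^N(B)<c'F$. Then some item is left unpacked, so the items packed after $Q$ weigh more than $B-1-t$. Taking expectations in (4) shows that each of them had density at least $(1-c')F/B\ge c'F/B$. Adding their contribution to $f(Q)$ gives $g^N(B)\ge c'F$, a contradiction. □

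Two observations help to verify safety.

**(S1)** If $\sigma(X)\ge w(Y)$, the items of $Y$ are safe when placed directly after $X$, and $\sigma(X\cup Y)\ge0$. Indeed, an item lowers the reserve by at most its weight.

**(S2)** A small item $i$ is safe if its predecessors $X$ satisfy $\sigma(X)\ge0$ or $f(X)\ge w(X)$. The first case is immediate. In the second, if $w(X)+w_i>1$, then $\sigma(X)\ge q\,w(X)-q\ge-q\varepsilon\ge w_i-3\varepsilon$.

### 3.3. Constructing an opening.

The next lemma quantifies the reserve that small items provide. Its proof, in Appendix A.2, is where the equation defining $\tau$ enters.

**Lemma 5.** *Let $H$ be an optimal seed and $S\in\mathcal S_0$. Put $A=S\cup H$ and $\delta=\max\{0,\,a+w(H)-f(A)\}$. Then*
$$f(A)/c-w(S)-w(H)-a+\kappa\delta\ \ge\ q\,w(H)+a/q-w(S). \tag{6}$$
*Moreover, for every $\theta\in[0,\kappa\delta]$, the run of $A$ has a prefix $T$ such that*
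$$f(T\mid A)/c-w(T)\ge\theta,\qquad w(T)\le\theta/q+\varepsilon,$$
*and $f(T'\mid A)\ge w(T')$ for every proper prefix $T'$ of $T$.*

We first apply it to the light seed $L$ from Lemma 3. Put
$$z=w(L),\qquad\mu=qz+a/q .$$

**Lemma 6.** *For every $m\in[0,\mu]$, the run of $L$ has a prefix $T_L$ such that all items of $(L,T_L)$ are safe and $S=L\cup T_L$ satisfies*
$$\sigma(S)\ge m,\qquad f(S)\ge w(S)-\varepsilon,\qquad w(S)\le\max\{z,\ (m+a)/q+\varepsilon\}.$$

*Proof.* The items of $L$ are safe since $z\le1$, and $f(L)\ge z$ by Lemma 2(ii). If $\sigma(L)\ge m$, take $T_L=\emptyset$.

Otherwise, apply Lemma 5 with the seed $L$, with $A=L$, and with $\theta=m-\sigma(L)$. This is permitted because (6) reads $\sigma(L)+\kappa\delta\ge\mu$. Every proper prefix $T'$ of the resulting $T_L$ has $f(L\cup T')\ge w(L\cup T')$. This gives safety by (S2), and also $f(S)\ge w(S)-\varepsilon$. The choice of $\theta$ gives $\sigma(S)\ge m$. Finally, $\sigma(L)\ge qz-a$ implies
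$$w(S)\le z+\theta/q+\varepsilon\le(m+a)/q+\varepsilon. \qquad\square$$

If $\mu\ge1$, Lemma 6 with $m=1$ gives an opening. Otherwise $a<q$, and Lemma 3 provides an optimal seed $H$ of weight $K\coloneqq w(H)>1$.

**Definition 7.** *Disjoint sets $A_1,A_2\subseteq H$ form a **good pair** if each has weight at most $1$, their total weight $u$ exceeds $1$, and*
$$f(A_1\cup A_2)\ge2c\,\big(u+f(H)-K\big).$$

**Lemma 7.** *If $H$ contains a good pair, one can compute an opening.*

*Proof.* Apply Lemma 5 with $S=\emptyset$ and $\theta=\kappa\delta$ to obtain $T$. By Lemma 2(ii), $f(H)-K=a-\delta\ge0$. Name the pair so that $f(A_1)\ge f(A_2)$. Then $f(A_1)\ge c\,(u+a-\delta)$. We show that $(A_1,T,A_2)$ is an opening.

The items of $A_1$ are safe since $w(A_1)\le1$. Each prefix of $T$ adds at least as much to a subset of $H$ as it adds to $H$. Since $f(A_1)\ge w(A_1)$, the items of $T$ are safe by (S2). Further,
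$$\sigma(A_1\cup T)\ge(u+a-\delta)-w(A_1)-a+\kappa\delta\ge w(A_2),$$
so the items of $A_2$ are safe by (S1). The final reserve is at least $2(u+a-\delta)-u-a+\kappa\delta\ge u>1$. □

In the remaining case, we combine the two seeds.

**Lemma 8.** *If $\mu<1$ and $H$ contains no good pair, one can compute an opening.*

*Proof.* **Step 1: Consequences of the assumptions.** A partition of $H$ into two sets of weight at most $1$ would be a good pair. Hence,
$$w_i<K-1\quad\text{for all }i\in H,\qquad\text{and}\qquad K>\tfrac32. \tag{7}$$
For the second claim, suppose that $K\le\frac32$. Then all items of $H$ weigh less than $\frac12$, and a minimal subset of weight at least $\frac12$ forms such a partition with its complement.

Next, take a minimal subset of $H$ of weight $u>1$, and split it into one item and the rest. This pair is not good, so Lemma 2(ii) gives $u<2c(u+a)$. Thus, $a>(q-1)/2$. Together with $\mu<1$, this yields
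$$z-\frac aq<\frac1q-a\Big(\frac1q+\frac1{q^2}\Big)<\frac1q-\frac12\Big(1-\frac1{q^2}\Big)<0.71<qK-1. \tag{8}$$

**Step 2: Choosing the items.** Apply Lemma 6 with $m=\min\{\mu,K-1\}$. Let $S=L\cup T_L$ be the resulting set, and put $s=\sigma(S)\ge m\ge0$. By (8) and $m/q\le qK-1$,
$$w(S)\le qK-1+a/q+\varepsilon. \tag{9}$$
From $w(S)\le f(S)+\varepsilon$, we get $s\ge q\,(f(S)-a)-\varepsilon$. Since $1/q<2c$, it follows that
$$f(S)-a\le2c\,(s+\varepsilon). \tag{10}$$

Apply Lemma 5 to $A=S\cup H$ with $\theta=\kappa\delta$ to obtain $T$, and put $s_0=s+\kappa\delta$.

Sort $H$ greedily after $S$ as $h_1,\dots,h_{|H|}$, where items already in $S$ have density zero. Define
$$v_j=f(\{h_j\}\mid S\cup\{h_1,\dots,h_{j-1}\}),\qquad p_j=v_j/c-w_{h_j},$$
and let $P_j=\sum_{i\le j}p_i$ and $u_j=\sum_{i\le j}w_{h_i}$. The indices with $p_j\ge0$ form an initial segment $1,\dots,k$, possibly empty. The corresponding items lie outside $S$. By submodularity, every index set $J$ satisfies
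$$\sigma\big(S\cup T\cup\{h_j:j\in J\}\big)\ge s_0+\sum_{j\in J}p_j. \tag{11}$$

The opening will consist of the items of $Q=S\cup T\cup\{h_1,\dots,h_k\}$. By (11), (6) and (9),
$$\sigma(Q)\ge s_0+P_{|H|}=f(A)/c-w(S)-K-a+\kappa\delta\ge1-\varepsilon .$$

We also need a bound on the partial sums. By (10) and $2c\kappa>1$,
$$\sum_jv_j=f(A)-f(S)\ge K-\delta-(f(S)-a)\ge K-2c\,(s_0+\varepsilon).$$
The densities are non-increasing, so the first $j$ items contribute at least the fraction $u_j/K$ of this sum. Hence, $v_1+\dots+v_j\ge u_j-2c(s_0+\varepsilon)$, and therefore
$$P_j\ge u_j-2s_0-2\varepsilon. \tag{12}$$

**Step 3: Ordering the items.** Call an index $j\le k$ *blocked* if $s_0+P_{j-1}<w_{h_j}$.

Case 1: No index is blocked. Use the order $(L,T_L,T,h_1,\dots,h_k)$. The items of $L$ and $T_L$ are safe by Lemma 6. For every proper prefix $T'$ of $T$, we have $f(T'\mid S)\ge w(T')$, and so $\sigma(S\cup T')\ge s\ge0$. Thus, the items of $T$ are safe by (S2). The items $h_j$ are safe by (11).

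Case 2: Some index is blocked. Let $j$ be the last such index, and use the order
$$(h_j,\ L,\ T^*,\ h_1,\dots,h_{j-1},\ h_{j+1},\dots,h_k),$$
where $T^*$ is $T_L\cup T$ sorted greedily after $L\cup\{h_j\}$.

The first item is safe since it weighs at most $1$. As $j$ is blocked, (7) gives $m\le s<w_{h_j}<K-1$. Consequently, $m=\mu$, and
$$\sigma(\{h_j\})\ge q\,w_{h_j}-a>q\mu-a\ge z .$$
By (S1), the items of $L$ are safe, and the reserve before $T^*$ is nonnegative.

By (11), the reserve after $T^*$ is at least $s_0+p_j\ge0$. Along $T^*$, the reserve is a concave function of the packed weight. It is therefore nonnegative throughout, and the items of $T^*$ are safe by (S2).

For $i<j$, the reserve before $h_i$ is at least $s_0+p_j$ by (11). Using (12) and the fact that $j$ is blocked, we obtain
$$s_0+p_j=s_0+P_j-P_{j-1}>s_0+(u_j-2s_0-2\varepsilon)-(w_{h_j}-s_0)=u_{j-1}-2\varepsilon\ge w_{h_i}-2\varepsilon .$$
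For $i>j$, the reserve before $h_i$ is at least $s_0+P_{i-1}\ge w_{h_i}$, since $i$ is not blocked. Thus, all items are safe. □

The construction is summarized below.

**Algorithm 1:**

Input: An instance $(I,f,w)$ with $\max_iw_i=1$, and parameters $c,\varepsilon$.
Output: A universal policy $N$.

1. Compute $\rho$, $L$ and, if applicable, $H$ by Lemma 3. Divide $f$ by $\rho$.
2. **if** $q\,w(L)+a/q\ge1$ **then** compute $Q$ by Lemma 6 with $m=1$
3. **else if** $H$ contains a good pair **then** compute $Q$ by Lemma 7
4. **else** compute $Q$ by Lemma 8
5. **return** $Q$, followed by the remaining items sorted greedily after $Q$

*Proof of Theorem 4.* In every branch, $Q$ is an opening. By Lemma 4, the returned policy has relaxed robustness factor at least $c-3\varepsilon$.

A seed has $O(1/\varepsilon^2)$ items. Hence, Line 1 and the search for a good pair take $n^{O(1/\varepsilon^2)}$ operations. The other steps sort items greedily and scan prefixes. Choosing $c$ close to $\gamma$ and rescaling $\varepsilon$ completes the proof. □

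Combining Theorems 1, 2 and 4 gives the following.

**Corollary 1.** *Assume $P\ne NP$. For coverage functions, and for monotone submodular functions given by a value oracle, the supremum of the relaxed robustness factors attainable in polynomial time is exactly $\gamma$. The supremum of the robustness factors attainable in polynomial time lies in $[\gamma,0.485]$.*

## 4. Conclusion.

For reasonable capacities and packing without discarding, the factor $0.357$ of Münch, Raach and de Vries can be raised to $0.4569$ in polynomial time. Unless $P=NP$, it cannot be raised to $0.485$. Our upper bounds are computational and do not restrict policies found with unlimited running time.

The exact threshold for the ordinary robustness factor remains open. By Theorem 2, an efficient algorithm that exceeds $\gamma$ needs an analysis that distinguishes $f(\mathrm{Opt}^B)$ from $\mathrm{Rel}(B)$. In particular, upper bounds on the optimum that are concave in $B$, such as those obtained from (4), cannot suffice.

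## References

Baliga, K., A. Xie, and A. Byju (2026). "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$." arXiv:2611.13575.

Bienkowski, M., J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz (2026). "Incremental Submodular Maximization: Better Than Greedy." arXiv:2606.28558.

Disser, Y., M. Klimm, N. Megow, and S. Stiller (2017). "Packing a knapsack of unknown capacity." In: *SIAM Journal on Discrete Mathematics* 31.3, pp. 1477–1497.

Ezra, T., M. Feldman, and M. Schlesinger (2024). "On the (In)approximability of Combinatorial Contracts." In: *ITCS 2024*. arXiv:2311.18425.

Feige, U. (1998). "A threshold of ln n for approximating set cover." In: *Journal of the ACM* 45.4, pp. 634–652.

Feige, U., L. Lovász, and P. Tetali (2004). "Approximating Min Sum Set Cover." In: *Algorithmica* 40, pp. 219–234.

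Jin, T., Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao (2021). "Unconstrained Submodular Maximization with Modular Costs: Tight Approximation and Application to Profit Maximization." In: *Proceedings of the VLDB Endowment* 14.10.

Kawase, Y., H. Sumita, and T. Fukunaga (2019). "Submodular Maximization with Uncertain Knapsack Capacity." In: *SIAM Journal on Discrete Mathematics* 33.3, pp. 1121–1145.

Klimm, M. and M. Knaack (2022). "Maximizing a Submodular Function with Bounded Curvature Under an Unknown Knapsack Constraint." In: *APPROX/RANDOM 2022*, LIPIcs 245, 49:1–49:19.

Münch, S., S. Raach, and S. de Vries. "On Packing a Submodular Knapsack of Unknown Capacity." Preprint, Trier University.

Navarra, A. and C. M. Pinotti (2017). "Online knapsack of unknown capacity: How to optimize energy consumption in smartphones." In: *Theoretical Computer Science* 697, pp. 98–109.

Sviridenko, M. (2004). "A note on maximizing a submodular set function subject to a knapsack constraint." In: *Operations Research Letters* 32.1, pp. 41–43.

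Wolsey, L. A. (1982). "Maximising Real-Valued Submodular Functions: Primal and Dual Heuristics for Location Problems." In: *Mathematics of Operations Research* 7.3, pp. 410–425.

## A. Appendix.

### A.1. Proof of Theorem 3.

*Proof.* Let $c=0.632$. Apply Lemma 1 with $\eta=10^{-5}$, $\ell=15$, and the pairs $(9,\,23.2)$ and $(1,1)$. By (a) and (b),
$$f(\mathrm{Opt}^B)\ge14.2+B-\eta\qquad\text{for }9\le B\le25 .$$

Case 1: $x\le8$. The set packed at $B=9$ contains a unit item, so it has weight $x_1\le8$ in the first block. By (a), (c) and $1-e^{-t}\le t$, its value is at most
$$23.2\,(1-e^{-x_1/9})+9-x_1+\eta .$$
This expression increases on $[0,8]$, because $\frac{23.2}{9}e^{-8/9}>1$. Using $e^{-8/9}>0.411112$, we get
$$g^N(9)<14.6623<c\,(23.2-\eta).$$

Case 2: $8<x\le24$. We have $\pi_c(9,23.2)<9.52$ and $\pi_c(1,1)<0.08$. Let $B$ increase to $x+1$. By (1), the limiting ratio is at most
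$$\frac{cx+9.6+\eta}{x+15.2-\eta}.$$
This is less than $c$, since $15.2\,c=9.6064$.

Case 3: $x>24$. Then $g^N(25)\le24.2<c\,(39.2-\eta)$. □

### A.2. Proof of Lemma 5.

*Proof.* By Lemma 2(ii), $f(A)\ge w(H)$, so $\delta\le a$. Since $f(A)\ge a+w(H)-\delta$, the left side of (6) is at least
$$q\,(a+w(H))-(q-1/q)\,\delta-w(S).$$
Now (6) follows from $\delta\le a$.

For the second claim, $T=\emptyset$ works if $\theta=0$. So assume $\theta>0$, and hence $\delta>0$. Let $\Gamma$ interpolate linearly between the points $(w(T'),f(T'\mid A))$, where $T'$ ranges over the prefixes of the run of $A$. Let $\Gamma$ be constant after the run ends. Then $\Gamma$ is concave and non-decreasing.

Let $(H,R)$ attain $a$. All sets $A\cup T'$ belong to $\mathcal S$. By Lemma 2(iii), the right derivative of $\Gamma$ satisfies
$$R\,\Gamma'(x)\ge\delta+R-\Gamma(x)\qquad\text{for all }x\ge0 .$$
At $x=0$, this shows that $R>0$. Integrating gives
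$$\Gamma(x)\ge(\delta+R)\left(1-e^{-x/R}\right).$$

We claim that some $x_0\in(0,\kappa\delta/q]$ satisfies
$$(\delta+R)\left(1-e^{-x_0/R}\right)\ge c\,(x_0+\kappa\delta). \tag{13}$$

If $R\le\delta/q$, take $x_0=\kappa R$. By (3), the left side is at least $(\delta+R)/q=c\kappa(\delta+R)$, as required.

If $R>\delta/q$, take $x_0=\kappa\delta/q$. The right side of (13) then equals $x_0$. Consider
$$\Psi(\lambda)=\int_0^{x_0}\frac{dv}{1+\lambda(\delta-v)}\qquad\text{for }0\le\lambda\le q/\delta .$$
The denominator is positive because $1+q-\kappa>0$, so $\Psi$ is convex. Since
$$\Psi(1/R)=R\ln\frac{\delta+R}{\delta+R-x_0},$$
inequality (13) is equivalent to $\Psi(1/R)\le x_0$. We have $\Psi(0)=x_0$. The previous calculation, at $R=\delta/q$, gives $\Psi(q/\delta)\le x_0$. Convexity proves the claim.

Put $\Lambda(x)=\Gamma(x)/c-x$. This function is concave, with $\Lambda(0)=0$ and $\Lambda(x_0)\ge\kappa\delta\ge qx_0$. Hence, $\Lambda(x)\ge qx$ on $[0,x_0]$, which is equivalent to $\Gamma(x)\ge x$.

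Let $x_1$ be the least $x$ with $\Lambda(x)=\theta$. Then $x_1\le x_0$ and $x_1\le\theta/q$. The function $\Lambda$ increases just to the left of $x_1$, so $x_1$ does not lie beyond the end of the run.

Let $T$ be the shortest prefix of weight at least $x_1$. Then $\Lambda$ increases along the last item of $T$, so $\Lambda(w(T))\ge\theta$. Moreover, $w(T)\le\theta/q+\varepsilon$. Every proper prefix $T'$ has weight less than $x_1$, and thus $f(T'\mid A)\ge w(T')$. □
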